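# On Column-Row Approximations under Gaussian Noise of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies the rank-truncated CUR approximation of a rank $k$ matrix under i.i.d. Gaussian noise. If the numbers of sampled rows and columns exceed a large constant multiple of $k$, we give a formula for its mean-square error, with a uniform remainder, at every noise level and with no gap condition. Over classes of matrices whose sampled rows and columns are conditioned about as well as a uniform sample from an incoherent matrix, we deduce that the approximation is exactly minimax, in finite dimensions, for recovering the unsampled block.**

## I. Introduction

A matrix of low rank is determined by a few of its columns and rows. This makes column-row (CUR) approximations attractive when a data matrix is too large or too expensive to observe in full. Suppose that $\tilde A=A+E$, where $A\in\mathbb R^{m\times n}$ has rank $k$ and $E$ is noise. We observe $p$ rows $\tilde R=\tilde A(I,:)$ and $q$ columns $\tilde C=\tilde A(:,J)$, with intersection $\tilde U=\tilde A(I,J)$. The rank-truncated CUR approximation is
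$$\hat A=\tilde C\,\tilde U_k^\dagger\,\tilde R,$$
where $\tilde U_k$ is the best rank $k$ approximation of $\tilde U$.

Hamm and Huang [9, Theorem IV.3] bounded $\|A-\hat A\|$ under the gap condition $\sigma_k(U)>2\mu\|E(I,J)\|$, where $U=A(I,J)$ and $\mu\ge1$ is a constant. For maximal volume index sets their estimate has the form $O(\|E\|+\|A^\dagger\|\|E\|^2)$, and other norms are treated in [10]. The most precise result known to us is due to Huang [11]. It identifies the derivative of $\hat A$ and, for Gaussian noise of variance $\sigma^2$, the leading term of $\mathbb E\|A-\hat A\|_F^2$ as $\sigma\to0$ with $A$ fixed.

These results all concern noise that is small relative to $U$. A gap condition can be avoided by thresholding the singular values of $\tilde U$ [10], [13], [14], but this gives a different approximation with a parameter to tune. For $\hat A$ itself, some condition is unavoidable if $E$ is arbitrary (Example 1). For Gaussian noise, which is the model used in the experiments of [9], two questions remain:

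- What is the error when the noise is comparable to, or larger than, some singular values of $U$?
- Can another use of the same rows and columns do better?

Theorem IV.2 answers the first question when $p$ and $q$ exceed a large constant multiple of $k$. Our main result, Theorem IV.4, addresses the second. To state a special case, let $A=W\Sigma V^T$ be a compact SVD, and put $W_I=W(I,:)$ and $V_J=V(J,:)$. Consider all $A$ with $\operatorname{rank}(U)=k$, $\|W_I^\dagger\|^2\le m/p$ and $\|V_J^\dagger\|^2\le n/q$. There is an absolute constant $c_0$ such that, if $p,q\ge c_0k$ and $m-p,\,n-q\ge k$, then for every $\sigma>0$
$$\sup_A\ \mathbb E\|(\hat A-A)(I^c,J^c)\|_F^2=\sigma^2k(m-p)(n-q)\Big(\frac1p+\frac1q+\frac k{pq}\Big),$$
and no function of $(\tilde C,\tilde R)$ has a smaller worst-case error. Thus both the gap condition and the second order term disappear, and the constant that remains is optimal. If also $m\ge c_0p$ and $n\ge c_0q$, a bound of the same kind holds for the whole matrix.

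Recovery of a missing block has also been studied in statistics [2], [4], [16]. The closest work is that of Yan and Wainwright [16], who show that a different spectral estimator matches a Bayesian Cramér–Rao bound entrywise, under small-noise and incoherence conditions. Our lower bound uses the same classical tool.

The new part is the upper bound. It builds on the resolvent analysis of spiked matrices by Benaych-Georges and Nadakuditi [3], from whose formulas the functions in (6) below can be read off when the rank and the singular values are fixed. A limit theorem cannot by itself give an exact inequality, because the margin in that inequality vanishes as the signal grows. We therefore combine it with algebraic expansions that hold for every realization of the noise and whose remainders vanish at the same rate as the margin.

## II. Exact CUR Decomposition and the Noise Model

Throughout, $\operatorname{rank}(A)=\operatorname{rank}(U)=k\ge1$, the sets $I$ and $J$ do not depend on $E$, and the entries of $E$ are independent $\mathcal N(0,\sigma^2)$ variables. We put
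$$m'=m-p,\qquad n'=n-q,\qquad N=p+q,\qquad \alpha=p/N,\qquad\beta=q/N.$$
The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Identity matrices are written $1$, and $\lesssim$ denotes inequality up to an absolute constant. We order rows and columns so that $I$ and $J$ come first.

**Proposition II.1** (cf. [7], [10, Proposition 6.4]). *Let $L=A(I^c,J)U^\dagger$ and $M=U^\dagger A(I,J^c)$. Then*
$$A=\begin{pmatrix}U&UM\\LU&LUM\end{pmatrix},\qquad \|W_I^\dagger\|^2=1+\|L\|^2,\qquad\|V_J^\dagger\|^2=1+\|M\|^2.$$

*Proof.* The block form is the exact decomposition $A=A(:,J)U^\dagger A(I,:)$. The matrix $A(:,J)U^\dagger=WW_I^\dagger$ has blocks $UU^\dagger$ and $L=LUU^\dagger$, so $(W_I^\dagger)^TW_I^\dagger=UU^\dagger+L^TL$. The argument for $M$ is the same. □

Write $G=E(I,J)$, $E_{12}=E(I,J^c)$, $E_{21}=E(I^c,J)$, and
$$Y=\tilde U=U+G,\qquad Z=Y_k^\dagger,\qquad B=UZU-U.$$
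Almost surely $Y_k$ is unique and has rank $k$. Multiplying out gives
$$\hat A-A=\begin{pmatrix}Y_k-U&YZE_{12}-(1-YZ)UM\\E_{21}ZY-LU(1-ZY)&LBM+LUZE_{12}+E_{21}ZUM+E_{21}ZE_{12}\end{pmatrix}.\tag{1}$$
Let $\mathcal E_{\rm out}$ be the expected squared Frobenius norm of the lower right block, and let $\mathcal E_{\rm in}=\mathbb E\|\hat A-A\|_F^2-\mathcal E_{\rm out}$. Since $G$, $E_{12}$ and $E_{21}$ are independent and centered,
$$\mathcal E_{\rm out}=\mathbb E\big[\|LBM\|_F^2+\sigma^2n'\|LUZ\|_F^2+\sigma^2m'\|ZUM\|_F^2+\sigma^4m'n'\|Z\|_F^2\big],\tag{2}$$
$$\mathcal E_{\rm in}=\mathbb E\big[\|Y_k-U\|_F^2+\|(1-YZ)UM\|_F^2+\|LU(1-ZY)\|_F^2\big]+\sigma^2k(m'+n').\tag{3}$$

We measure the singular values of $U$ in units of the noise. Write its SVD as follows, with $s_1\ge\dots\ge s_k>0$, and define $\tau$:
$$U=\sigma\sqrt N\sum_{j=1}^ks_ju_jv_j^T,\qquad\tau=\sum_{j=1}^k\frac1{1+s_j^2}.\tag{4}$$
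By homogeneity we may take $\sigma^2=1/N$, and we do so until the end of Section III. The first lemma shows that Gaussian noise keeps $Y_k$ away from singularity.

**Lemma II.2.** *Suppose $p,q\ge2k+4$. For each $r\geq 1$, $\mathbb E\|G\|^r$ is bounded by a constant depending only on $r$. The same holds for $\mathbb E\|Z\|^r$ if $r\le\max\{p,q\}-k$.*

*Proof.* By [5, Theorem II.13], with probability at least $1-2\exp(-Nt^2/2)$ all $\min\{p,q\}$ singular values of $G$ lie in
$$\big[\,|\sqrt\alpha-\sqrt\beta|-t,\ \sqrt\alpha+\sqrt\beta+t\,\big].\tag{5}$$
This proves the first claim.

For the second, say $p\ge q$. Choose $Q\in\mathbb R^{q\times k}$ with orthonormal columns and $UQ=0$, so that $\sigma_k(Y)\ge\sigma_k(GQ)$. A standard Gaussian $p\times k$ matrix $\Omega$ with $p\ge k+4$ satisfies
$$\mathbb P\Big(\|\Omega^\dagger\|\ge\frac{\exp(1)\sqrt p}{p-k+1}\,t\Big)\le t^{-(p-k+1)},\qquad t\ge1,$$
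by [8, Proposition 10.4] (for $k=1$ this is the usual $\chi^2$ tail bound). Since $p-k+1\ge p/2$ and $N\le2p$, we get $\mathbb P(\|Z\|\ge8t)\le t^{-(p-k+1)}$. Integrating finishes the proof. □

## III. The Truncated Pseudoinverse of a Noisy Intersection

The expectations in (2) are described by four scalar functions. Let $e=\sqrt\alpha+\sqrt\beta$. For $s^4>\alpha\beta$ put $x=\alpha/(s^2+\alpha)$, $y=\beta/(s^2+\beta)$, and
$$\begin{aligned}d(s)&=s(x+y),&\theta(s)&=\sqrt{(s^2+\alpha)(s^2+\beta)}\,/s,\\ f(s)&=(1-x-y)(1-y),\quad&g(s)&=(1-x-y)(1-x).\end{aligned}\tag{6}$$
For $s^4\le\alpha\beta$ put $d(s)=s$, $\theta(s)=e$ and $f(s)=g(s)=0$. The two definitions agree at $s^4=\alpha\beta$, because
$$1-x-y=\frac{s^4-\alpha\beta}{(s^2+\alpha)(s^2+\beta)}.$$
In all cases $1+s^2\le\theta(s)^2\le2+s^2$. Let $D=\sum_jd(s_j)u_jv_j^T$.

It is convenient to work with symmetric matrices. The dilation of a $p\times q$ matrix $X$ is $\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$. Let $\mathbf U,\mathbf G,\mathbf Y,\mathbf Z,\mathbf B,\mathbf D$ be the dilations of $U,G,Y,Z^T,B,D$. Let $P$ be the orthogonal projection onto the range of $\mathbf U$. Let $\Pi=\mathbf Y\mathbf Z$, which is the spectral projection of $\mathbf Y$ for the eigenvalues $\pm\sigma_1(Y),\dots,\pm\sigma_k(Y)$. Write $P^\perp=1-P$, $\Pi^\perp=1-\Pi$, and
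$$\mathbf G_0=P\mathbf GP,\qquad\mathbf H=P\mathbf GP^\perp\mathbf GP,\qquad\mathbf F=\mathbf U\mathbf Z^2\mathbf U.$$
The diagonal blocks of $\mathbf F$ are $(UZ)(UZ)^T$ and $(ZU)^T(ZU)$.

In the basis $(u_j,0),(0,v_j)$ of the range of $P$, we have $\mathbf U=\bigoplus_js_j\mathsf J$ with $\mathsf J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. In this basis define, extending by zero,
$$\mathbf K=\bigoplus_{j:\,s_j>1}s_j^{-1}\mathsf J,\qquad\mathbf H_*=\bigoplus_j\operatorname{diag}(\beta,\alpha),\qquad\mathbf F_*=\bigoplus_j\operatorname{diag}(f(s_j),g(s_j)).$$

We begin with expansions that need no smallness assumption. Put $\Xi=(1+\|G\|)(1+\|Z\|)$. For a matrix $X$ depending on $U$ and $G$, write $X\in\mathcal O_0$ if $\|X\|\le c\,\Xi^c$ for an absolute constant $c$. For $r\ge1$, write $X\in\mathcal O_r$ if in addition
$$\sum_i\sigma_i(X)^{2/r}\le c\,\Xi^c\,\tau.$$
Thus $\mathcal O_1$ controls the squared Frobenius norm and $\mathcal O_2$ controls the nuclear norm. These classes decrease with $r$, are closed under sums and transposes, and satisfy $\mathcal O_r\mathcal O_{r'}\subset\mathcal O_{r+r'}$. This follows from Hölder's inequality and the standard bounds
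$$\sigma_{2i-1}(X+X')\le\sigma_i(X)+\sigma_i(X'),\qquad\sigma_{2i-1}(XX')\le\sigma_i(X)\sigma_i(X'),\qquad\sigma_i(XX')\le\|X\|\sigma_i(X').$$
We write $X\equiv_rX'$ if $X-X'\in\mathcal O_r$.

**Lemma III.1.** *We have $\mathbf K,\mathbf Z\in\mathcal O_1$, $\mathbf Z\equiv_2\mathbf K$, and*
$$\mathbf B\equiv_2-\mathbf G_0-\mathbf K\mathbf H-\mathbf H\mathbf K+\mathbf G_0\mathbf K\mathbf G_0,\tag{7}$$
$$\mathbf F\equiv_3P-\mathbf G_0\mathbf ZP-P\mathbf Z\mathbf G_0-\mathbf K\mathbf H\mathbf K-\mathbf H\mathbf K^2-\mathbf K^2\mathbf H+\mathbf G_0\mathbf K^2\mathbf G_0.\tag{8}$$
*Moreover, there are $Q_1,Q_2\in\mathcal O_1$, homogeneous quadratic in $G$, such that*
$$\Pi^\perp\mathbf U\equiv_2-P^\perp\mathbf GP+Q_1,\qquad\mathbf Y\Pi-\mathbf U\equiv_2\mathbf G-P^\perp\mathbf GP^\perp+Q_2.\tag{9}$$

*Proof.* Clearly $\mathbf K\in\mathcal O_1$. The matrices $P-\mathbf K\mathbf U$ and $\mathbf U-\mathbf U\mathbf K\mathbf U$ have norm at most $1$ and rank at most $2\#\{j:s_j\le1\}\le4\tau$, so they lie in $\mathcal O_3$. Weyl's inequality gives $(1+s_j)/\sigma_j(Y)\le\Xi$, whence $\mathbf Z\in\mathcal O_1$. It also gives $\|\Pi^\perp\mathbf Y\|=\sigma_{k+1}(Y)\le\|G\|$, whence $\Pi^\perp\mathbf U\in\mathcal O_0$.

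It follows that $P^\perp\Pi=P^\perp\mathbf G\mathbf Z$ and $\Pi^\perp P\equiv_3(\Pi^\perp\mathbf U)\mathbf K$ lie in $\mathcal O_1$. So does $\Pi-P=P^\perp\Pi-P\Pi^\perp$. Using $\mathbf U\mathbf Z=\Pi-\mathbf G\mathbf Z$, we obtain
$$\mathbf Z=\Pi\mathbf Z\equiv_2P\mathbf Z\equiv_2\mathbf K\mathbf U\mathbf Z=\mathbf K\Pi-\mathbf K\mathbf G\mathbf Z\equiv_2\mathbf K,$$
and hence $\mathbf Z^2\equiv_3\mathbf K^2$. The Gram matrices $P\Pi^\perp P$ and $P^\perp\Pi P^\perp$ lie in $\mathcal O_2$. Therefore
$$\Pi\equiv_2P+\mathbf S,\qquad\mathbf S=P^\perp\mathbf G\mathbf K+\mathbf K\mathbf GP^\perp\in\mathcal O_1.$$

Next, $\Pi^\perp\mathbf U\Pi=-\Pi^\perp\mathbf G\Pi$, while $\Pi^\perp\mathbf U\Pi^\perp\equiv_3(\Pi^\perp\mathbf U)\mathbf K(\Pi^\perp\mathbf U)^T$ lies in $\mathcal O_1$. Since $\mathbf U=\mathbf UP$,
$$\Pi^\perp\mathbf U=-\Pi^\perp\mathbf G\Pi P+(\Pi^\perp\mathbf U\Pi^\perp)(\Pi^\perp P)\equiv_2-P^\perp\mathbf GP+\mathbf S\mathbf GP-P^\perp\mathbf G\mathbf SP.$$
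Together with $\mathbf Y\Pi-\mathbf U=\mathbf G\Pi-(\Pi^\perp\mathbf U)^T$, this proves (9).

For (7), use the identity
$$\mathbf B=-P\Pi^\perp\mathbf U-P\mathbf G\Pi P+P\mathbf G\mathbf Z\mathbf GP.$$
Modulo $\mathcal O_2$, its three terms are $-\mathbf K\mathbf H$, $-\mathbf G_0-\mathbf H\mathbf K$ and $\mathbf G_0\mathbf K\mathbf G_0$.

For (8), expand
$$\mathbf F=P(\Pi-\mathbf G\mathbf Z)(\Pi-\mathbf Z\mathbf G)P=P\Pi P-P\mathbf G\mathbf ZP-P\mathbf Z\mathbf GP+P\mathbf G\mathbf Z^2\mathbf GP.$$
Since $\Pi^\perp P\equiv_2-P^\perp\mathbf G\mathbf K$, we have $P\Pi P\equiv_3P-\mathbf K\mathbf H\mathbf K$. Since $P^\perp\mathbf Z=P^\perp\mathbf G\mathbf Z^2$, we have $P\mathbf G\mathbf ZP\equiv_3\mathbf G_0\mathbf ZP+\mathbf H\mathbf K^2$. The last term is $\equiv_3\mathbf G_0\mathbf K^2\mathbf G_0$. □

The remainders in Lemma III.1 have the right order, but their constants are uncontrolled. The next lemma is complementary: its errors are small, but only in the spectral norm. It makes no assumption on the $s_j$ or on the ratio $p/q$.

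**Lemma III.2.** *Consider any sequence of instances $(p,q,k,U)$ along which $k/\min\{p,q\}\to0$ and $\alpha$ converges. Then the following tend to zero in probability:*
$$\|\mathbf G_0\|,\quad\|\mathbf H-\mathbf H_*\|,\quad\max_{j\le k}\Big|\frac{\theta(s_j)}{\sigma_j(Y)}-1\Big|,\quad\|\mathbf B+\mathbf D\|,\quad\|\mathbf F-\mathbf F_*\|.$$

*Proof.* The functions $d,f,g$ and $\theta/(1+s)$ extend continuously to $(s,\alpha)\in[0,\infty]\times[0,1]$. We may therefore replace $\alpha,\beta$ by their limits in all deterministic formulas. Below, $o(1)$ refers to the spectral norm and to convergence in probability.

*Step 1: the noise.* By the Marchenko–Pastur theorem [12], the symmetrized spectral distributions of $(GG^T)^{1/2}$ and $(G^TG)^{1/2}$ converge to laws $\mu_1,\mu_2$ on $[-e,e]$. Their transforms $\gamma_i(z)=\int(z-t)^{-1}d\mu_i(t)$ and the product $w=\gamma_1\gamma_2$ satisfy
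$$z\gamma_1=1+\beta w,\qquad z\gamma_2=1+\alpha w,\qquad z^2=\frac1w+1+\alpha\beta w=e^2+\frac{(1-\sqrt{\alpha\beta}\,w)^2}{w}.\tag{10}$$
If $\alpha=0$, this follows instead from (5), with $\mu_1=(\delta_1+\delta_{-1})/2$ and $\mu_2=\delta_0$. The case $\beta=0$ is symmetric.

Let $\phi$ be bounded and Lipschitz. By orthogonal invariance, $\mathbb E\phi(\mathbf G)$ is block diagonal with scalar blocks, which tend to $\int\phi\,d\mu_1$ and $\int\phi\,d\mu_2$. For a unit vector $v$, the map $G\mapsto v^T\phi(\mathbf G)v$ is Lipschitz in the Frobenius norm, with a constant depending only on $\phi$. It therefore deviates from its mean by more than $\eta$ with probability at most $2\exp(-c_\phi N\eta^2)$. The unit sphere of the range of $P$ has a $1/4$-net with at most $9^{2k}$ points, and $k=o(N)$. A union bound gives
$$P\phi(\mathbf G)P=\bigoplus_j\operatorname{diag}\Big(\int\phi\,d\mu_1,\int\phi\,d\mu_2\Big)+o(1).$$
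As $\|G\|\le e+o(1)$, it suffices for $\phi$ to be Lipschitz near $[-e,e]$. The choices $\phi(t)=t$ and $\phi(t)=t^2$ prove the first two claims. For fixed $z\notin[-e,e]$ we also get, on the range of $P$,
$$\Gamma(z):=P(z-\mathbf G)^{-1}P=\Gamma_*(z)+o(1),\qquad\Gamma_*=\bigoplus_j\operatorname{diag}(\gamma_1,\gamma_2).$$

*Step 2: singular values.* Weyl's inequalities give
$$\sigma_{k+1}(Y)\le\|G\|\le e+o(1),\qquad\sigma_k(Y)\ge\sigma_{2k}(G)\ge e-o(1).\tag{11}$$
The last bound follows from the Marchenko–Pastur theorem if $\alpha\beta>0$, and from (5) otherwise.

For real $z>\|G\|$, taking a Schur complement in $z-\mathbf Y$ shows that $\#\{j:\sigma_j(Y)>z\}$ is the number of negative eigenvalues of $\Gamma(z)^{-1}-\mathbf U$. On $(e,\infty)$, the function $w$ decreases from $(\alpha\beta)^{-1/2}$ to $0$, and $z=\theta(w^{-1/2})$ by (10). Hence the number of negative eigenvalues of $\Gamma_*(z)^{-1}-\mathbf U$ is
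$$\#\{j:s_j^2w(z)>1\}=\#\{j:\theta(s_j)>z\}.$$
If $e<z_1<z<z_2$, then $\Gamma_*(z_2)\preceq\Gamma(z)\preceq\Gamma_*(z_1)$ with probability tending to one. In that event
$$\#\{j:\theta(s_j)>z_2\}\le\#\{j:\sigma_j(Y)>z\}\le\#\{j:\theta(s_j)>z_1\}.$$
Using finite grids of values of $z$, together with (11), we get $\sigma_j(Y)-\theta(s_j)=o(1)$ uniformly over $s_j\le s$, for any fixed $s$. For $s_j>s$, both $\sigma_j(Y)$ and $\theta(s_j)$ are within $2+o(1)$ of $s_j$. Letting $s\to\infty$ proves the third claim.

*Step 3: a comparison uniform in the signal.* For nonreal $z$, the Woodbury identity gives, on the range of $P$,
$$\mathbf T(z):=\mathbf U+\mathbf U(z-\mathbf Y)^{-1}\mathbf U=(\mathbf U^{-1}-\Gamma(z))^{-1}.$$
The matrix being inverted has definite imaginary part, which yields $\|\mathbf T(z)\|\le(|z|+\|G\|)^2/|\operatorname{Im}z|$. The same bound, with $e$ in place of $\|G\|$, holds for
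$$T_s(z):=\big(s^{-1}\mathsf J-\operatorname{diag}(\gamma_1,\gamma_2)\big)^{-1}=\frac1{s^{-2}-w}\begin{pmatrix}\gamma_2&1/s\\1/s&\gamma_1\end{pmatrix}.$$
Neither bound involves the signal. The resolvent identity and Step 1 therefore give
$$\mathbf T(z)=\bigoplus_jT_{s_j}(z)+o(1).\tag{12}$$

By the Herglotz representation, $T_s(z)=s\mathsf J+\int(z-t)^{-1}d\nu_s(t)$ for a positive semidefinite matrix measure $\nu_s$. Outside $[-e,e]$ this measure vanishes if $s^4\le\alpha\beta$. Otherwise it consists there of atoms at $\pm\theta$, where $\theta=\theta(s)$. Differentiating (10) gives $w'(\theta)=-2\theta/(s^4-\alpha\beta)$, so
$$\nu_s(\{\pm\theta\})=\frac{s^4-\alpha\beta}{2\theta}\begin{pmatrix}(1+\alpha s^{-2})/\theta&\pm1/s\\\pm1/s&(1+\beta s^{-2})/\theta\end{pmatrix}.$$
In both cases,
$$\int_{|t|>e}\frac{d\nu_s}{t}=(s-d(s))\mathsf J,\qquad\int_{|t|>e}\frac{d\nu_s}{t^2}=\operatorname{diag}(f(s),g(s)).\tag{13}$$

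We also need that little mass lies near $\pm e$:
$$\lim_{\eta\to0}\ \sup_{s>0}\ \operatorname{tr}\nu_s\big(\{t:||t|-e|\le\eta\}\big)=0.\tag{14}$$
Since $\operatorname{tr}\nu_s$ is symmetric, the mass in question is at most $4\omega(s,\eta)$, where
$$\omega(s,\eta)=-\eta\operatorname{Im}\operatorname{tr}T_s(e+i\eta)=\int\frac{\eta^2\,d\operatorname{tr}\nu_s(t)}{(t-e)^2+\eta^2}.$$
The first expression extends continuously to $s\in[0,\infty]$, with $T_0=0$. The second shows that $\omega$ is nondecreasing in $\eta$. For fixed $s\in(0,\infty]$, (10) gives
$$\|T_s(e+i\eta)\|=O\Big(\frac{1+|w|}{|s^{-2}-w|}\Big)=O(\eta^{-1/2})\qquad(\eta\to0).$$
Indeed, $|w|\to\infty$ if $\alpha\beta=0$, and otherwise $|w-(\alpha\beta)^{-1/2}|$ is of exact order $\sqrt\eta$. Thus $\omega(s,\eta)\to0$ for each $s$, and Dini's theorem proves (14).

*Step 4: truncation.* Let $\mathcal C$ be the space of continuous $\phi$ for which $(1+t^2)\phi(t)$ has a finite limit as $|t|\to\infty$, normed by $\sup_t(1+t^2)|\phi(t)|$. We claim that for $\phi\in\mathcal C$,
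$$\mathbf U\phi(\mathbf Y)\mathbf U=\bigoplus_j\int\phi\,d\nu_{s_j}+o(1).\tag{15}$$
The two maps of $\phi$ compared here have norms at most $\|\mathbf T(i)\|$ and $\max_j\|T_{s_j}(i)\|$. By (12), the claim holds for the functions $(z-t)^{-1}-(i-t)^{-1}$, whose span is dense in $\mathcal C$ by the Stone–Weierstrass theorem. This proves (15). By (12), it also holds for $(i-t)^{-1}$.

Fix $0<\eta<1/4$. Choose continuous $\chi,\psi:\mathbb R\to[0,1]$ such that

- $\chi=0$ for $|t|\le e+\eta$, and $\chi=1$ for $|t|\ge e+2\eta$;
- $\psi=1$ for $||t|-e|\le2\eta$, and $\psi=0$ for $||t|-e|\ge3\eta$.

Let $\phi_r(t)=\chi(t)t^{-r}$ for $r=1,2$. Then (15) applies to $\psi$, $\phi_2$ and $\phi_1$, the last because $\phi_1+(i-t)^{-1}\in\mathcal C$. By (11), with probability tending to one,
$$-4\psi(\mathbf Y)\preceq\mathbf Z^r-\phi_r(\mathbf Y)\preceq4\psi(\mathbf Y).$$
Multiply by $\mathbf U$ on both sides, apply (15), and then let $\eta\to0$ using (14). This yields
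$$\mathbf U\mathbf Z^r\mathbf U=\bigoplus_j\int_{|t|>e}t^{-r}d\nu_{s_j}+o(1),\qquad r=1,2.$$
The last two claims now follow from (13). □

Interpolating between the two lemmas gives errors that are a small multiple of $\tau$, however small $\tau$ is.

**Proposition III.3.** *For every $\varepsilon>0$ there is $c(\varepsilon)$ such that, if $p,q\ge c(\varepsilon)k$, then*
$$\begin{aligned}
\Big|\mathbb E\|LBM\|_F^2-\tfrac1N\|L\|_F^2\|M\|_F^2-\|LDM\|_F^2\Big|&\le\varepsilon\tau\|L\|^2\|M\|^2,\\
\|\mathbb E\mathbf F-\mathbf F_*\|_*&\le\varepsilon\tau,\\
\Big|\mathbb E\|Z\|_F^2-\sum\nolimits_j\theta(s_j)^{-2}\Big|&\le\varepsilon\tau.
\end{aligned}$$

*Proof.* By homogeneity in $L$ and $M$, assume $\|L\|,\|M\|\le1$. If the statement were false, it would fail along a sequence as in Lemma III.2. It thus suffices to show that the three left sides are $o(\tau)$ along any such sequence.

Let $\xi$ denote nonnegative random variables, changing from line to line, that tend to zero in probability and are at most $c\,\Xi^c$. By Lemma II.2, each fixed moment of $\Xi$ is eventually bounded along the sequence, so $\mathbb E\xi\to0$.

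For $s>1$ we have, uniformly in $\alpha$,
$$d=s^{-1}+O(s^{-3}),\qquad f=1-(\alpha+2\beta)s^{-2}+O(s^{-4}),\qquad g=1-(2\alpha+\beta)s^{-2}+O(s^{-4}).$$
At most $2\tau$ indices have $s_j\le1$. Hence
$$\mathbf D\equiv_2\mathbf K=\mathbf K\mathbf H_*+\mathbf H_*\mathbf K,\qquad\mathbf F_*\equiv_3P-\mathbf K\mathbf H_*\mathbf K-\mathbf H_*\mathbf K^2-\mathbf K^2\mathbf H_*.\tag{16}$$

By (7) and (16), $\mathbf B=-\mathbf G_0-\mathbf D+\Delta_1+\Delta_2$, where $\Delta_2\in\mathcal O_2$ and
$$\Delta_1=\mathbf G_0\mathbf K\mathbf G_0-\mathbf K(\mathbf H-\mathbf H_*)-(\mathbf H-\mathbf H_*)\mathbf K.$$
Lemma III.2 gives $\|\Delta_1\|\le\xi$ and $\|\Delta_1\|_F^2\le\xi\tau$. It then gives $\|\Delta_2\|=\|\mathbf B+\mathbf D+\mathbf G_0-\Delta_1\|\le\xi$. Consequently
$$\|\Delta_2\|_F^2\le\|\Delta_2\|\,\|\Delta_2\|_*\le\xi\tau.$$
Denote upper right blocks by primes. Then $LBM=-LGM+L(-D+\Delta_1'+\Delta_2')M$, and we expand its squared norm.

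- The first summand contributes $\mathbb E\|LGM\|_F^2=\|L\|_F^2\|M\|_F^2/N$.
- The inner product of $LGM$ with $L(-D+\Delta_1')M$ is odd in $G$, so it has mean zero.
- The inner product of $LGM$ with $L\Delta_2'M$ has modulus at most $\|\mathbf G_0\|\|\Delta_2\|_*\le\xi\tau$.
- Since $\|D\|_F^2\lesssim\tau$, the squared norm of the second summand is within $\xi\tau$ of $\|LDM\|_F^2$.

This proves the first estimate.

By (8) and (16),
$$\mathbf F=\mathbf F_*-\mathbf G_0\mathbf K-\mathbf K\mathbf G_0+\Delta_3+\Delta_4,\qquad\Delta_4\in\mathcal O_3.$$
Here $\Delta_3$ is a signed sum of $\mathbf G_0(\mathbf Z-\mathbf K)P$, its transpose, $\mathbf G_0\mathbf K^2\mathbf G_0$, and three products of $\mathbf H-\mathbf H_*$ with two factors $\mathbf K$. Thus $\|\Delta_3\|\le\xi$ and $\|\Delta_3\|_*\le\xi\tau$. Lemma III.2 now gives $\|\Delta_4\|\le\xi$, so
$$\|\Delta_4\|_*\le\|\Delta_4\|^{1/3}\sum_i\sigma_i(\Delta_4)^{2/3}\le\xi\tau.$$
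Since $\mathbb E\mathbf G_0=0$, the second estimate follows.

Finally, $\theta(s_j)/\sigma_j(Y)\le2\Xi$ and $\sum_j\theta(s_j)^{-2}\le\tau$. Lemma III.2 therefore gives $\big|\|Z\|_F^2-\sum_j\theta(s_j)^{-2}\big|\le\xi\tau$. □

## IV. Gaussian Perturbations of CUR Decompositions

We now allow any $\sigma>0$. A first estimate, in the spectral norm, needs only modest oversampling and involves neither a gap nor $\|A^\dagger\|$.

**Proposition IV.1.** *If $p,q\ge2k+4$, then for every $\sigma>0$,*
$$\mathbb E\|\hat A-A\|^2\lesssim\frac{\sigma^2}N\big(m+N\|W_I^\dagger\|^2\big)\big(n+N\|V_J^\dagger\|^2\big).$$

*Proof.* Take $\sigma^2=1/N$. The matrices $Y_k-U$, $(1-YZ)U$ and $U(1-ZY)$ have norm at most $2\|G\|$. Also $\|UZ\|,\|ZU\|\le1+\|G\|\|Z\|$, and $B=-(1-YZ)U-GZU$. By (1),
$$\|\hat A-A\|\lesssim(1+\|G\|)^2(1+\|Z\|)(1+\|L\|+\|E_{21}\|)(1+\|M\|+\|E_{12}\|).$$
Now square and take expectations. Use independence, the Cauchy–Schwarz inequality with Lemma II.2, and the bounds $\mathbb E\|E_{21}\|^2\lesssim1+m/N$ and $\mathbb E\|E_{12}\|^2\lesssim1+n/N$. □

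In the Frobenius norm, Section III gives a two-sided estimate.

**Theorem IV.2.** *For every $\varepsilon>0$ there is $c(\varepsilon)$ such that the following holds whenever $p,q\ge c(\varepsilon)k$, for every $\sigma>0$. With the notation (4) and (6), let*
$$\mathcal R=\|L\|_F^2\|M\|_F^2+N\|LDM\|_F^2+\sum_{j=1}^k\Big(n'f(s_j)\|Lu_j\|^2+m'g(s_j)\|M^Tv_j\|^2+\frac{m'n'}{N\theta(s_j)^2}\Big).$$
*Then*
$$\big|\sigma^{-2}\mathcal E_{\rm out}-\mathcal R\big|\le\frac{\varepsilon\tau}N\big(m'+N\|L\|^2\big)\big(n'+N\|M\|^2\big),\tag{17}$$
$$\big|\sigma^{-2}\mathcal E_{\rm in}-k(m+n-k)-(q-k)\|L\|_F^2-(p-k)\|M\|_F^2\big|\lesssim N\tau\big(1+\|L\|^2+\|M\|^2\big).\tag{18}$$

*Proof.* Take $\sigma^2=1/N$. Inserting Proposition III.3 into (2) gives (17).

By (9), each of $Y_k-U$, $(1-YZ)U$ and $U(1-ZY)$ is a sum of a term in $\mathcal O_0$ linear in $G$, a term in $\mathcal O_1$ quadratic in $G$, and a term in $\mathcal O_2$. Expand the three squared norms in (3). The linear terms contribute
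$$k(N-k)/N,\qquad(p-k)\|M\|_F^2/N,\qquad(q-k)\|L\|_F^2/N.$$
Inner products of linear and quadratic terms have mean zero. All remaining terms are at most $c\,\Xi^c\tau$ times $1$, $\|M\|^2$ and $\|L\|^2$, respectively. After enlarging $c(\varepsilon)$, Lemma II.2 gives $\mathbb E\,\Xi^c\lesssim1$, and (18) follows. □

As $\sigma\to0$ we have $\tau\le\sigma^2N\|U^\dagger\|_F^2\to0$, and Theorem IV.2 recovers the leading term of [11, Corollary 4.2]. For large noise, $\tau$ stays below $k$.

We next bound the error of an arbitrary method from below. For $a,b>0$, let $\mathcal A(a,b)$ be the set of all $A\in\mathbb R^{m\times n}$ with
$$\operatorname{rank}(A)=\operatorname{rank}(U)=k,\qquad\|W_I^\dagger\|^2\le1+a^2,\qquad\|V_J^\dagger\|^2\le1+b^2.$$
The last two conditions say that $\|L\|\le a$ and $\|M\|\le b$. The nonzero singular values of $A$ are unrestricted.

**Proposition IV.3.** *If $m',n'\ge k$, then every measurable function $T$ of $(\tilde C,\tilde R)$ satisfies*
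$$\sup_{A\in\mathcal A(a,b)}\mathbb E\|T-A(I^c,J^c)\|_F^2\ge\sigma^2k\,(n'a^2+m'b^2+ka^2b^2).$$

*Proof.* The class is invariant under positive scaling. Hence the infimum over $T$ of the left side equals $\sigma^2\mathcal M$, with $\mathcal M$ independent of $\sigma$.

Consider parameters $\zeta=(U_0,A_1,A_2)\in\mathbb R^{k\times k}\times\mathbb R^{k\times n'}\times\mathbb R^{m'\times k}$, and the matrices
$$A_\zeta=\begin{pmatrix}U_0&0&A_1\\0&0&0\\A_2&0&\Phi(\zeta)\end{pmatrix},\qquad\Phi(\zeta)=A_2U_0^{-1}A_1,$$
whose central block is $(p-k)\times(q-k)$. The data consist of $\zeta$ with independent $\mathcal N(0,\sigma^2)$ errors, together with pure noise. Let $\zeta_0=(1,M_0,L_0)$, where all $k$ singular values of $L_0$ equal $a_0<a$ and all those of $M_0$ equal $b_0<b$. Then $A_\zeta\in\mathcal A(a,b)$ for $\zeta$ near $\zeta_0$.

Draw $\zeta$ from a smooth prior with finite Fisher information, supported near $\zeta_0$. For an entry $\Phi_{ij}$ and a unit direction $v$, the van Trees inequality [6] reads
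$$\mathbb E(T_{ij}-\Phi_{ij})^2\ge\frac{(\mathbb E\,\partial_v\Phi_{ij})^2}{\sigma^{-2}+\mathcal I_v},$$
where $\mathcal I_v$ is the information of the prior in direction $v$. Take $v$ parallel to $\nabla\Phi_{ij}(\zeta_0)$ and sum over $i,j$. Let $\sigma\to0$, and then shrink the prior to $\zeta_0$. This gives $\mathcal M\ge\sum_{i,j}\|\nabla\Phi_{ij}(\zeta_0)\|^2$.

The derivative of $\Phi$ at $\zeta_0$ is $\dot A_2M_0+L_0\dot A_1-L_0\dot U_0M_0$, so the last sum equals $k(m'b_0^2+n'a_0^2+ka_0^2b_0^2)$. Finally let $a_0\to a$ and $b_0\to b$. □

This lower bound comes entirely from the limit of small noise. Our main theorem shows that, for a range of $a$ and $b$, the approximation $\hat A$ never exceeds it at any noise level.

**Theorem IV.4.** *There is an absolute constant $c_0$ with the following property. Suppose that $p,q\ge c_0k$, that $m',n'\ge k$, and that*
$$a^2=\rho\,\frac{m-p}p,\qquad b^2=\rho'\,\frac{n-q}q,\qquad\rho,\rho'\in\big[\tfrac14,\tfrac54\big].$$
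*Then for every $\sigma>0$, with the infimum taken over all measurable functions of $(\tilde C,\tilde R)$,*
$$\begin{aligned}\sup_{A\in\mathcal A(a,b)}\mathbb E\|(\hat A-A)(I^c,J^c)\|_F^2&=\inf_T\sup_{A\in\mathcal A(a,b)}\mathbb E\|T-A(I^c,J^c)\|_F^2\\&=\sigma^2k\,(n'a^2+m'b^2+ka^2b^2).\end{aligned}\tag{19}$$
*If also $m\ge c_0p$ and $n\ge c_0q$, then every $A\in\mathcal A(a,b)$ satisfies*
$$\mathbb E\|\hat A-A\|_F^2\le\sigma^2k\big(m+n-k+(n-k)a^2+(m-k)b^2+ka^2b^2\big).\tag{20}$$
*The right side of (20) is at most $1+8(p/m'+q/n')$ times the minimax error for estimating all of $A$ from $(\tilde C,\tilde R)$.*

*Proof.* Let $A\in\mathcal A(a,b)$ and $\Lambda=m'n'N/(pq)$. Using $\|L\|\le a$ and $\|M\|\le b$ in each term of $\mathcal R$ gives
$$\mathcal R\le k(n'a^2+m'b^2+ka^2b^2)+\Lambda\sum_jh(s_j),\tag{21}$$
where
$$h=\rho\rho'd^2-\rho\beta(1-f)-\rho'\alpha(1-g)+\alpha\beta\,\theta^{-2}.$$
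We claim that
$$h(s)\le-\frac1{24(1+s^2)}\qquad\text{for all }s>0.\tag{22}$$

Suppose first that $s^4\ge\alpha\beta$. From (6),
$$\beta(1-f)=\beta y+s^2y(x+y),\qquad\alpha(1-g)=\alpha x+s^2x(x+y),\qquad\alpha\beta\,\theta^{-2}=s^2xy.$$
Therefore
$$h=s^2\big[\rho'(\rho-1)x^2+\rho(\rho'-1)y^2+(2\rho\rho'-\rho-\rho'+1)xy\big]-\rho'\alpha x-\rho\beta y.\tag{23}$$
The bracket is at most $(\rho'-\frac18)x^2+(\rho-\frac18)y^2$. Both sides of this inequality are affine in each of $\rho,\rho'$, so it suffices to check the corners of the square. At $(\rho,\rho')=(\frac14,\frac14)$, $(\frac54,\frac54)$ and $(\frac14,\frac54)$, the inequality $2xy\le x^2+y^2$ bounds the bracket by
$$\tfrac18(x^2+y^2),\qquad\tfrac98(x^2+y^2),\qquad-\tfrac78x^2+\tfrac18y^2,$$
respectively. The fourth corner is symmetric to the third. Since $s^2x\le\alpha$ and $s^2y\le\beta$, we obtain
$$h\le-\frac{\alpha x+\beta y}8\le-\frac{\alpha^2+\beta^2}{8(1+s^2)}\le-\frac1{16(1+s^2)}.$$
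On the range $s^4\le\alpha\beta$, the function $h$ is increasing. At the right endpoint $s^2=\sqrt{\alpha\beta}\le\frac12$, the last display gives $h\le-\frac1{24}$. This proves (22).

The right side of (17) is at most $\varepsilon\tau\Lambda(\alpha+\rho)(\beta+\rho')\le4\varepsilon\tau\Lambda$. Take $\varepsilon=1/192$ and $c_0\ge c(\varepsilon)$. Then (21) and (22) give
$$\sigma^{-2}\mathcal E_{\rm out}\le k(n'a^2+m'b^2+ka^2b^2)-\frac{\Lambda\tau}{48}.\tag{24}$$
Together with Proposition IV.3, this proves (19).

The error in (18) is $\lesssim N\tau(1+m'/p+n'/q)$. This is at most $\Lambda\tau/48$ once $m'/p$ and $n'/q$ exceed an absolute constant. Enlarging $c_0$ and adding (18) to (24) proves (20).

Finally, the right side of (20) exceeds that of (19) by at most $\sigma^2k(n+qa^2+m+pb^2)$. Since $n\le2n'$ and $a^2\ge m'/(4p)$, we have $n+qa^2\le n'a^2(8p/m'+q/n')$. The symmetric bound holds for $m+pb^2$. The last assertion now follows from Proposition IV.3. □

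The conditions on $a$ and $b$ are met by standard sampling. Suppose $m\ge2p$ and the rows of $W$ have squared norm at most $\mu_0k/m$. If $p$ exceeds a constant multiple of $\mu_0k\log(2k/\delta)$, then a uniformly random $I$ satisfies $\|W_I^\dagger\|^2\le9m/(8p)\le1+5m'/(4p)$ with probability at least $1-\delta$ [15]. Without incoherence, suitable indices can be chosen from the singular vectors. This gives a counterpart of the maximal volume estimate in [9].

**Corollary IV.5.** *For every $\varepsilon>0$ there is $c$ such that the following holds if $p,q\ge ck$, $m\ge cp$ and $n\ge cq$. Every $A\in\mathbb R^{m\times n}$ of rank $k$ has index sets with $|I|=p$ and $|J|=q$ for which, at every $\sigma>0$,*
$$\mathbb E\|\hat A-A\|_F^2\le(1+\varepsilon)\,\sigma^2kmn\Big(\frac1p+\frac1q\Big),\qquad\mathbb E\|\hat A-A\|^2\lesssim\sigma^2mn\Big(\frac1p+\frac1q\Big).$$

*Proof.* By [1, Theorem 3.5], there is a set of at most $p$ rows for which $W_I$ has rank $k$ and
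$$\|W_I^\dagger\|\le\frac{1+\sqrt{m/p}}{1-\sqrt{k/p}}.$$
Adding rows preserves this bound, so we may take $|I|=p$. Choose $J$ likewise. For large $c$ we then have $A\in\mathcal A(a,b)$ with $\rho,\rho'$ as close to $1$ as we wish. Apply (20) and Proposition IV.1. □

## V. Examples

The following calculations illustrate the results and the roles of their hypotheses.

**Example 1.** The gap condition cannot be dropped for arbitrary noise. Let $E(I,J)=-(1-\eta)U$ with $0<\eta<1$, and let $E$ vanish elsewhere. Then $\|E\|\le\|U\|$, but $\hat A(I^c,J^c)=A(I^c,J^c)/\eta$. The error is unbounded as $\eta\to0$ whenever this block of $A$ is nonzero.

**Example 2.** Let $p=q$. Let all $k$ singular values of $L$ equal $a$ and all those of $M$ equal $b$, with $\rho=\rho'=1$. Let all nonzero singular values of $U$ equal $\sigma\sqrt{rp}$. Then equality holds in (21), and
$$\mathcal R=\frac{km'n'}p\Big(\varphi(r)+\frac kp\Big),\qquad\varphi(r)=\begin{cases}r+\frac14,&r\le1,\\[2pt]2-\dfrac{r+2}{(r+1)^2},&r\ge1.\end{cases}$$
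Since $\|G\|\approx2\sigma\sqrt p$, the gap condition of [9] requires roughly $r>16\mu^2$. The profile $\varphi$ increases from $1/4$ to $2$. At fixed $\sigma$, the worst case is therefore the limit of infinitely strong signal.

**Example 3.** Some restriction on $\rho,\rho'$ is needed in Theorem IV.4. Repeat Example 2 with any $\rho=\rho'>0$. By (23), $s^2h(s)\to(4\rho^2-6\rho+1)/4$ as $s\to\infty$. This limit is positive for $\rho$ outside
$$\Big[\frac{3-\sqrt5}4,\ \frac{3+\sqrt5}4\Big]\approx[0.19,\,1.31].$$
For such $\rho$, fix a large $s$ and then take $p/k$ large. By (17), the error of $\hat A$ exceeds the value in (19). Thus the interval $[0.25,1.25]$ can be enlarged only slightly.

We do not determine the minimax error outside that interval. The constants $c(\varepsilon)$ and $c_0$ come from a compactness argument, and we have not computed them.
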